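# The Complexity of Planning for Departing Users of Unknown Type

Claude

*Autonomous unpublished manuscript*

## Abstract

In the departing bandits model, a platform recommends content to a user whose type is hidden and who may leave after any unsuccessful recommendation. Known planning guarantees take time exponential in the number of categories $K$ or the number of types $M$. We show that planning is hard, and we determine how well it can be approximated when users leave at their first non-click.

Let $1/H$ be the smallest per-round probability of departure. Recommending the best single category forever is an $O(\min\{K,M,\log 2H\})$-approximation, and for every $\delta>0$ it is NP-hard to achieve the ratio $(K+M+\log H)^{1-\delta}$. We also find the trade-off between time and accuracy. If the input has size $2^\ell$ with $H$ written in unary, the ratio $O(\ell^\alpha)$ is attainable in time $2^{O(\ell^{2-\alpha})}$. Under the Exponential Time Hypothesis, the exponent $2-\alpha$ is optimal for every $\alpha\in[0,1)$. For two types, we reach error $\varepsilon$ in time polynomial in the binary input length and $\log(1/\varepsilon)$. With general departure probabilities, planning is PSPACE-hard.

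## 1 Introduction

A platform that meets an anonymous user must learn what she likes from her reactions, and every failed attempt may end the session. Ben-Porat, Cohen, Leqi, Lipton and Mansour [BCL+22] formalized this situation as *departing bandits*. Even when all parameters are known, choosing what to recommend is a partially observable planning problem.

They solved this problem in closed form for two types and two categories, with users who leave at their first non-click. They also gave an algorithm for two categories and many types. Keinan and Ben-Porat [KB25] studied arbitrary $K$ and $M$ under the same departure rule. They gave a branch-and-bound method and two dynamic programs, whose running times are exponential in $K$ and in $M$ respectively. To our knowledge, neither a polynomial-time algorithm nor a hardness result was known, which leaves the following question open:

> *Can a platform efficiently plan for departing users of many possible types, and if not, how close to optimal can it get?*

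We answer it with an idea that Calvano, Haghtalab, Vitercik and Zhao [CHVZ24] developed for a model without hidden types. They replace a user who may disengage by a captive user whose discount factor depends on an additively evolving state. Convexity then confines optimal policies to a small family. In our setting the state is a vector of log-likelihoods. Convexity shows that a policy needs only a bounded number of decisions at each of the roughly $\log H$ time scales of a session.

**Efficient algorithms from convexity.** When users leave at their first non-click, the best fixed category is a logarithmic approximation. We also obtain a $(1+\varepsilon)$-approximation in time $K^{O(\log(2H)/\varepsilon)}$, up to polynomial factors, and a fully polynomial scheme for every fixed $M$ (Theorem 3.2). With two types and any number of categories, optimal trajectories are monotone. This gives a running time polynomial in $\log H$ and $\log(1/\varepsilon)$ (Theorem 3.4). The earlier bound for fixed $M$ grows as $(H^2/\varepsilon)^{2M-2}$ [KB25].

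**Matching lower bounds from time scales.** We place a separate population of users at each time scale, and let early recommendations drive away later populations. This shows that polynomial-time algorithms can barely improve on a fixed category (Theorem 4.3). It also shows that our trade-off between time and accuracy has the right exponent throughout (Theorem 4.4). A second construction shows that planning is PSPACE-hard when users may stay after a non-click (Theorem 4.6).

### 1.1 Related work

**Planning with disengagement.** The value formula in Section 2.1 is from [BCL+22, KB25], and the latter work notes its implicit discount. That work also proves that optimal policies are eventually constant on well-separated instances, and uses the best fixed category as a pruning bound. Our two-type algorithm follows the approach of [CHVZ24]: prove that optimal trajectories are monotone, then work backward through thresholds. The monotonicity argument is an instance of monotone comparative statics [Top98].

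**Hardness of approximation.** Trade-offs between running time and approximation ratio are known for independent set; see [CLN13] and its references. Our lower bound uses the accepting views of a PCP verifier, as in [FGL+96]. It spreads the verifier's tests over overlapping subsets, as in birthday repetition [AIM14] and the disperser constructions of [CCK+17]. Using a random clause as a hidden state goes back to Papadimitriou and Tsitsiklis [PT87]. In our model the hidden state never changes and every category is always available. Our reductions must therefore make the platform *want* to take its decisions in a prescribed order.

## 2 Modeling Departing Users of Unknown Type

An instance $I$ consists of a prior $q$ on $M$ types and, for each of $K$ categories $a$ and each type $m$, probabilities $P(a,m)\in[0,1)$ and $\Lambda(a,m)\in(0,1]$. A session proceeds as follows.

1. The user's type $m\sim q$ is drawn once and is not revealed.
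2. In each round, the platform shows a category $a$, chosen from the history of the session.
3. With probability $P(a,m)$ the user clicks and stays. Otherwise she leaves with probability $\Lambda(a,m)$.

The value $V(\pi)$ of a policy is its expected number of clicks, and $V^*=\sup_\pi V(\pi)$. Deterministic policies suffice. The *horizon*
$$H=\frac{1}{\min_{a,m}\Lambda(a,m)(1-P(a,m))}$$
bounds the expected number of remaining rounds after any history. We say that departures are *immediate* if $\Lambda\equiv1$. This is the model of [KB25].

Inputs are rationals written in binary, with total length $|I|$, so $\log H=O(|I|)$. A $\rho$-approximation is a policy with $V(\pi)\ge V^*/\rho$. Our algorithms output a list of *blocks*, each repeating one category, with the last block infinite. By repeated squaring, such a policy can be evaluated to $b$ bits in time polynomial in $b$, $|I|$ and the size of the list. Our lower bounds hold already for estimating $V^*$.

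The following lemma shows that the zeros and ties in our reductions are inessential, since a small perturbation removes them.

**Lemma 2.1.** *Suppose two instances have the same prior and horizons at most $H$. If their one-round outcome distributions are within $\eta$ in total variation for every $(a,m)$, then the values of any policy differ by at most $\eta H^2$.*

*Proof.* Couple the two sessions until their outcomes first differ. This happens with probability at most $\eta H$. From that round on, the expected number of clicks lies in $[0,H]$ in both instances. ∎

### 2.1 From Departures to State-Dependent Discounting

With immediate departures, a policy is a sequence $a_1,a_2,\dots$ of categories. Define
$$x_t=\sum_{s\le t}\ln P(a_s,\cdot)\in[-\infty,0]^M,\qquad \Phi(x)=\sum_m q_m e^{x(m)}.$$
The number of clicks $N$ satisfies $\Pr(N\ge t)=\Phi(x_t)$. Put $\gamma(x,a)=\Phi(x+\ln P(a,\cdot))/\Phi(x)$, with $0/0=0$. Then
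$$V(\pi)=\sum_{t\ge1}\Phi(x_t)=\sum_{t\ge1}\prod_{s\le t}\gamma(x_{s-1},a_s).$$
The platform thus steers a deterministic additive state, and its cumulative discount $\Phi$ is a convex function of that state.

## 3 Near-Optimal Planning with Immediate Departures

Throughout this section $\Lambda\equiv1$. A *grid* $G$ is a set of integers $0=t_0<t_1<\dots<t_n$. Let $\lfloor N\rfloor_G$ be the largest grid point not exceeding $N$, and define
$$V_G(\pi)=\mathbb E\lfloor N\rfloor_G=\sum_{j=1}^n(t_j-t_{j-1})\,\Phi(x_{t_j})\le V(\pi).$$
For this objective, switching categories between grid points never helps.

**Lemma 3.1.** *$V_G$ is maximized by a policy that is constant on each interval $(t_{j-1},t_j]$.*

*Proof.* Fix any policy $\pi$. Independently for each $j$, draw a uniformly random round from $(t_{j-1},t_j]$. Let $\pi'$ show that round's category $b_j$ throughout the interval. With $\Delta=t_j-t_{j-1}$, the AM–GM inequality gives
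$$\mathbb E\,P(b_j,m)^\Delta=\frac1\Delta\sum_{s\in(t_{j-1},t_j]}P(a_s,m)^\Delta\ \ge\prod_{s\in(t_{j-1},t_j]}P(a_s,m).$$
Multiplying over intervals and averaging over types yields $\mathbb E\,\Phi(x'_{t_j})\ge\Phi(x_{t_j})$ for every $j$. Some realization therefore has $V_G(\pi')\ge V_G(\pi)$. ∎

### 3.1 Computing Approximately Optimal Policies

Different grids now give different algorithms.

**Theorem 3.2.** *Let $J=1+\lceil\log_2H\rceil$ and $\varepsilon\in(0,1]$.*

- **(a)** *The best fixed category is a $\min\{K,M,4J\}$-approximation.*
- **(b)** *For every integer $r\ge1$, a $5\lceil J/r\rceil$-approximation is computable in time $K^r\,\mathrm{poly}(|I|)$.*
- **(c)** *A $(1+\varepsilon)$-approximation is computable in time $K^{O(J/\varepsilon)}\,\mathrm{poly}(|I|/\varepsilon)$.*
- **(d)** *A $(1+\varepsilon)$-approximation is also computable in time $(|I|/\varepsilon)^{O(M)}$.*

*Proof.* Let $v_0=\max_a\sum_mq_mP(a,m)$. If $v_0=0$, then $V^*=0$. Otherwise $V^*\ge v_0\ge2^{-O(|I|)}$, so polynomially many bits of precision suffice below.

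For every policy and integer $T\ge1$, we have $\mathbb E(N-T)^+\le H\Pr(N\ge T)$. Hence
$$V(\pi)\le(1+H/T)\,\mathbb E\min\{N,T\}.\tag{1}$$

*Part (b).* Take $t_j=2^{j-1}$ for $1\le j\le J$. Then $t_J\ge H$ and $\min\{N,t_J\}\le2\lfloor N\rfloor_G$, so (1) gives $V\le4V_G$.

Split $t_1,\dots,t_J$ into $\lceil J/r\rceil$ runs of at most $r$ consecutive points. Each run, together with $0$, is a grid $G'$. We have $V_G\le\sum_{G'}V_{G'}$, because only the first coefficient in each run changes, and it cannot decrease. Thus some $G'$ satisfies
$$\max_\pi V_{G'}(\pi)\ge\frac{V^*}{4\lceil J/r\rceil}.$$
By Lemma 3.1, it suffices to try at most $K^r$ policies per run. Replacing $4$ by $5$ absorbs numerical error.

*Part (a).* The last display with $r=1$ gives the ratio $4J$. Lemma 3.1 for the grid $\{0,t\}$ gives $\Phi(x_t)\le\sum_a\Phi(t\ln P(a,\cdot))$, and summing over $t$ gives the ratio $K$. Finally,
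$$V^*\le\sum_m q_m\max_a\frac{P(a,m)}{1-P(a,m)},$$
and each of these $M$ terms is at most the value of some fixed category.

*Part (c).* Let $t_{j+1}=\lfloor(1+\varepsilon)t_j\rfloor+1$, stopping at the first point $T\ge H/\varepsilon$. The grid reaches $1/\varepsilon$ within $\lceil1/\varepsilon\rceil$ steps and grows by a factor of at least $1+\varepsilon$ per step. It therefore has $n=O(J/\varepsilon)$ positive points. Since $\min\{N,T\}\le(1+\varepsilon)\lfloor N\rfloor_G$, (1) gives $V\le(1+\varepsilon)^2V_G$. Enumerate the $K^n$ policies of Lemma 3.1 and rescale $\varepsilon$.

*Part (d).* Use the same grid. Round each increment $(t_j-t_{j-1})\ln P(a,m)$ down to a multiple of $\varepsilon/n$, with error at most $2\varepsilon/n$. Replace a state coordinate by $-\infty$ once it falls below $-C$, where $C=\ln(T/(\varepsilon v_0))$.

The rounded objective lies between $e^{-2\varepsilon}V_G-\varepsilon v_0$ and $V_G$. There are at most $(Cn/\varepsilon+2)^M$ rounded states at each grid point, so dynamic programming maximizes it in the stated time. Again rescale $\varepsilon$. ∎

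### 3.2 Monotone Policies for Two Types

Let $M=2$, and suppose for now that $q$ and $P$ are positive. Put
$$c_a=\ln P(a,1),\qquad d_a=\ln\frac{P(a,2)}{P(a,1)}.$$
Among categories with equal $d_a$, one dominates the rest, so we may assume the $d_a$ are distinct. The state reduces to the log-odds $y$ of type 2. It starts at $y_0=\ln(q_2/q_1)$ and moves by $d_a$ after a click on $a$.

Let $L_\pi(m)\in[1,H]$ be the expected session length of type $m$, and put $U_\pi(y)=L_\pi(1)+e^yL_\pi(2)$. Then $1+V(\pi)=q_1U_\pi(y_0)$. For a nonempty set $A$ of categories, let $U_A(y)$ be the maximum of $U_\pi(y)$ over sequences in $A$, which exists by compactness. The Bellman equation is
$$U_A(y)=1+e^y+\max_{a\in A}e^{Q_A(a,y)},\qquad Q_A(a,y)=c_a+\ln U_A(y+d_a).\tag{2}$$
We use this definition of $Q_A(a,y)$ also when $a\notin A$.

**Lemma 3.3.** *If $d_a<d_b$, then $Q_A(b,y)-Q_A(a,y)$ is strictly increasing and $1$-Lipschitz in $y$. Moreover, from every state, some optimal sequence in $A$ is constant, or satisfies $0<d_{a_1}\le d_{a_2}\le\cdots$, or satisfies $0>d_{a_1}\ge d_{a_2}\ge\cdots$.*

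*Proof.* Each $\ln U_\pi$ is increasing, $1$-Lipschitz and strictly convex. So is $\ln U_A$, because the maximum is attained at each point. This proves the first claim.

An optimal sequence chooses $a_t$ to maximize $Q_A(\cdot,y_{t-1})$ over $A$. If $d_{a_t}>0$, then $y_t>y_{t-1}$. At $y_t$, category $a_t$ then strictly beats every category in $A$ with a smaller step, so $d_{a_{t+1}}\ge d_{a_t}$. The negative case is symmetric. If $d_{a_1}=0$, the state does not move, and repeating $a_1$ is optimal. ∎

It remains to find the states at which to switch. We compute them backward by bisection; the proof is in Appendix A.

**Theorem 3.4.** *For $M=2$, a policy with at most $K$ blocks and value at least $V^*-\varepsilon$ is computable in time $\mathrm{poly}(|I|,\log(1/\varepsilon))$.*

## 4 Analyzing the Limits of Efficient Planning

### 4.1 Separating Decisions by Time Scale

A *ladder* has levels $1,\dots,k$. Each level has a nonempty set of categories and a set of types, with positive weights $w(\theta)$ summing to at most $1$. Each type *vetoes* some set of categories.

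A *chain* is a sequence of categories with strictly increasing levels. A member of the chain earns the total weight of the types at its level that veto neither it nor any earlier member. The *score* of a chain is the sum of these earnings, and $S^*$ denotes the largest score.

Given an even integer $B\ge2$, we turn a ladder into an instance with immediate departures. For a category $a$ of level $i$ and a type $\theta$ of level $j$, set
$$q_\theta=\frac{w(\theta)B^{-2j}}{Z},\qquad P(a,\theta)=\begin{cases}1-B^{-i-j}&\text{if }i\le j\text{ and }\theta\text{ does not veto }a,\\0&\text{otherwise,}\end{cases}$$
where $Z$ normalizes the prior. Then $H\le B^{2k}$.

The exponent $i+j$ serves two purposes. A user of level $j$ is likely to survive the blocks meant for lower levels, yet those categories extract little of her value.

**Lemma 4.1.** $\;S^*/8\le ZV^*\le S^*+k/(B-1)$.

*Proof.* For the lower bound, take an optimal chain. Show its members in order, a member of level $i$ for $B^{2i}/4$ rounds, and extend the last block forever. Consider a type $\theta$ of level $j$ that counts toward the score. The probability that she leaves within the scheduled blocks of level at most $j$ is at most
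$$\sum_{i\le j}\frac{B^{2i}}4B^{-i-j}\le\frac12.$$
She therefore gives at least $B^{2j}/8$ clicks in expectation, and contributes at least $w(\theta)/8$ to $ZV$.

For the upper bound, fix any policy. Each showing of a level-$i$ category ends the session of a level-$j$ user with probability at least $B^{-i-j}$. She thus gives at most $B^{i+j}$ expected clicks on level $i$, and none if $i>j$. Clicks with $i<j$ contribute at most
$$\sum_{j=1}^k\sum_{i<j}B^{i-j}\le\frac{k}{B-1}$$
to $ZV$. Clicks with $i=j$ contribute at most $w(\theta)$ for each type $\theta$ that can make such a click.

Call a round a *record* if its category has a higher level than all earlier ones. The categories shown at records form a chain. Suppose that $\theta$, of level $j$, clicks a level-$j$ category with positive probability. Then $P(a_t,\theta)>0$ in every round up to and including the first showing of level $j$. That showing is therefore a record, and $\theta$ vetoes nothing shown until then. So $\theta$ counts toward the score of this chain. ∎

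**Example 4.2.** Take $B=2$, with one category and one type of weight $1$ per level, and no vetoes. Then $K=M=k$, $H=4^k$ and $ZV^*\ge k/8$. The fixed category of level $i$ has $ZV\le\sum_{j\ge i}2^{i-j}\le2$. All three bounds in Theorem 3.2(a) are therefore tight up to constants.

### 4.2 A Fixed Category Is Nearly the Best Polynomial-Time Guarantee

**Theorem 4.3.** *For every $\delta\in(0,1)$, it is NP-hard to approximate $V^*$ within a factor $(K+M+\log_2 H)^{1-\delta}$, even with immediate departures.*

*Proof.* Given a graph on $\{1,\dots,k\}$, give level $j$ one category and one type of weight $1$. Let type $j$ vetoe the categories of the neighbors of $j$.

A member of a chain earns $1$ exactly when no earlier member is adjacent to it. The earning members thus form an independent set. Conversely, every independent set is a chain in which all members earn $1$. Hence $S^*$ is the independence number.

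With $B=2k$, the instance has polynomial size, $K=M=k$ and $\log H=O(k\log k)$. Lemma 4.1 gives $S^*/8\le ZV^*\le2S^*$. The stated ratio would therefore approximate $S^*$ within $k^{1-\delta/2}$ for large $k$. This is NP-hard by Zuckerman's theorem [Zuc07], which gives hardness within $k^{1-\delta'}$ for every $\delta'>0$. ∎

### 4.3 The Trade-off Between Time and Accuracy

The preceding reduction uses an exponentially long horizon. To charge for the horizon in unary, let
$$\ell=\log_2(|I|+H).$$
Theorem 3.2(b) with $r=\lceil\ell^{1-\alpha}\rceil$ achieves the ratio $O(\ell^\alpha)$ in time $2^{O(\ell^{2-\alpha})}$. We match this under the Exponential Time Hypothesis (ETH). By the sparsification lemma, ETH rules out time $2^{o(n)}$ for 3SAT formulas with $n$ clauses [IPZ01].

**Theorem 4.4.** *Assume ETH, and fix $\alpha\in[0,1)$ and $\delta>0$. No algorithm running in time $2^{O(\ell^{2-\alpha-\delta})}$ approximates $V^*$ within a factor $O(\ell^\alpha)$, even with immediate departures.*

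In particular, time $\mathrm{poly}(|I|,H)$ does not suffice for the ratio $O((\log 2H)^\alpha)$ for any $\alpha<1$. The proof uses the following PCP theorem.

**Fact 4.5** ([MR10] with [ST00]; see [CLN13, Theorem 4.2]). *For every $\rho>0$ there are constants $c_0$, $f$ and $s\in(0,1/3)$ such that $f+1\le\rho\log_2(1/(3s))$ and the following holds. A 3SAT formula with $n$ clauses can be mapped in polynomial time to $R\le n^{1+o(1)}$ tests on a binary string. Each test reads at most $c_0$ bits and accepts at most $2^f$ assignments to them. If the formula is satisfiable, some string passes at least $R/2$ tests. Otherwise, every string passes at most $sR$ tests.*

*Proof of Theorem 4.4.* We may assume $\delta<1-\alpha$. Apply Fact 4.5 with $\rho=\delta/4$, repeating all tests equally often so that $R\ge n$. Put
$$\lambda=\frac1{2-\alpha-\delta/2}\in(\tfrac12,1),\qquad k=\lceil n^\lambda\rceil,\qquad g=\lceil n^{1-\lambda}\rceil,\qquad t=\left\lceil\frac{\log_2k}{\log_2(1/(3s))}\right\rceil.$$

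*Distributing the tests.* Split the tests into $g$ groups of size at most $2R/g$. We give each of $k$ levels a list of $D=\lceil\ln(4k)/s\rceil$ groups, so that any $g$ levels together miss fewer than $sg$ groups. Independent uniform choices fail with probability at most
$$k^g2^g(1-s)^{Dg}\le2^{-g}.$$
Suitable lists therefore exist, and exhaustive search finds them in time $2^{O(k\log^2n)}$.

*The ladder.* The categories of a level are all assignments to the bits read by the tests in its groups. A *view* is a test together with an assignment that the test accepts. The types of each level are all $t$-tuples of views, each with weight $(R2^f)^{-t}$. A type vetoes a category if the category contradicts one of its views. (If there are no views, we reject the formula.) Take $B=2k$.

Each level involves at most $2c_0DR/g\le n^{\lambda+o(1)}$ bits. Also $M\le2^{O(\log^2n)}$ and $\log H=O(k\log k)$. Hence $\ell\le n^{\lambda+o(1)}$, and the construction takes time $2^{n^{\lambda+o(1)}}$.

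*Satisfiable formulas.* Take a string that passes half the tests. Its restrictions to the $k$ levels form a chain. At least $R/2$ views agree with the string, so
$$S^*\ge k\,2^{-(f+1)t}\ge2^{-f-1}k^{1-\rho}.$$

*Unsatisfiable formulas.* A chain with at most $g$ members scores at most $g$. Given a longer chain, define a string $z$ from its first $g$ members. Each bit takes the value given by the earliest of them that assigns it, and is $0$ if none does.

We count the views that contradict none of these $g$ members. If the test of such a view belongs to one of their levels, then the view agrees with $z$, so $z$ passes that test. There are at most $sR$ views of this kind. At most $2sR$ tests belong to none of these levels, and they have at most $2sR2^f$ views.

The total is at most $3sR2^f$, so every later member earns at most $(3s)^t\le1/k$. Thus $S^*\le g+1$.

*Conclusion.* By Lemma 4.1, $ZV^*=\Omega(k^{1-\rho})$ in the first case and $ZV^*\le g+2$ in the second. Since $2\lambda-1=\lambda\alpha+\lambda\delta/2$, the ratio between the two cases is $\Omega(n^{\lambda\alpha+\lambda\delta/4})$. For large $n$, this exceeds any constant multiple of $\ell^\alpha$. Because $\lambda(2-\alpha-\delta)<1$, the supposed algorithm would decide 3SAT in time $2^{o(n)}$. ∎

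### 4.4 General Departure Probabilities

When users may stay after a non-click, a policy is a decision tree, and accurate planning becomes PSPACE-hard.

**Theorem 4.6.** *Computing $V^*$ to additive error $\varepsilon$ is PSPACE-hard, even when $H\le K$ and $1/\varepsilon\le\mathrm{poly}(|I|)$. With immediate departures, it is NP-hard under the same restrictions. In general, it can be done in space $\mathrm{poly}(|I|,H,\log(1/\varepsilon))$.*

The proof, in Appendix B, uses two types with different discount factors as a clock. Their posterior odds record the elapsed time, which lets us make a different category attractive in every round.

## 5 Discussion

With immediate departures, the number of time scales in a session governs the difficulty of planning. A fixed category captures any one scale, while coordinating many scales requires essentially exhaustive search.

Several questions remain. Our lower bounds match the algorithms only up to an arbitrarily small loss in the exponent. Theorem 3.4 gives arbitrary precision but not an exact optimum, and we do not know whether it extends to three types. For general departure probabilities our hardness results still apply, but Lemma 3.1 does not. The best ratio achievable there in time $\mathrm{poly}(|I|,H)$ is open.

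## A Omitted Proofs for Section 3

### A.1 Proof of Theorem 3.4

If one type has prior zero, a fixed category is optimal. Otherwise, Lemma 2.1 lets us replace zero entries of $P$ by a sufficiently small multiple of $\varepsilon/H^2$.

By Lemma 3.3, it suffices to compare three candidates: the best fixed category, the best policy with positive steps, and the best policy with negative steps. The last two cases are symmetric under exchanging the types. So consider categories $1,\dots,k$ with $0<d_1<\dots<d_k$, and write $U_j,Q_j$ for $U_A,Q_A$ with $A=\{j,\dots,k\}$.

Fix a small $\eta>0$, and let
$$T=\lceil H\ln(H/\eta)\rceil,\qquad Y_j=[\,y_0,\ y_0+(j-1)(T+1)d_k\,].$$
For $j=k,\dots,1$ we build a procedure $\mathrm{Plan}_j$. Given $y\in Y_j$, it returns a policy $\pi$ that uses categories from $j,\dots,k$ in order and satisfies $\ln U_\pi(y)\ge\ln U_j(y)-\varepsilon_j$. The procedure $\mathrm{Plan}_k$ repeats category $k$, and we set $\varepsilon_k=\eta$.

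**A stopping problem.** Fix $j<k$ and $y\in Y_j$. Let $h(n)$ be the value $U_\pi(y)$ of showing $j$ for $n$ rounds and then continuing optimally within $\{j+1,\dots,k\}$. Lemma 3.3 gives $U_j(y)=\sup_nh(n)$. Rounds after $T$ contribute at most $He^{-T/H}(1+e^y)\le\eta U_j(y)$, so
$$\max_{n\le T}h(n)\ge(1-\eta)U_j(y).\tag{3}$$

By Lemma 3.3, the function
$$\psi(z)=\max_{a>j}Q_{j+1}(a,z)-Q_{j+1}(j,z)$$
is increasing and $1$-Lipschitz. With $z=y+nd_j$, equation (2) gives
$$h(n+1)-h(n)=e^{nc_j+Q_{j+1}(j,z)}-e^{nc_j+\max_{a>j}Q_{j+1}(a,z)}.$$
Each term on the right is at most $e^{nc_j}H(1+e^z)\le H(1+e^y)\le HU_j(y)$. The difference therefore has the sign of $-\psi(z)$, and
$$|h(n+1)-h(n)|\le HU_j(y)\,|\psi(z)|.\tag{4}$$

**Finding the threshold.** Using $\mathrm{Plan}_{j+1}$, we can estimate $\psi$ within $2\varepsilon_{j+1}$ on the interval $Y_j+[0,Td_k]$. Bisect on the sign of this estimate down to width $\eta$. This gives a threshold $\theta_j$ such that, on that interval,
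$$\psi(z)\le4\varepsilon_{j+1}\ \text{ if }z\le\theta_j+\eta,\qquad\psi(z)\ge-4\varepsilon_{j+1}\ \text{ if }z\ge\theta_j-\eta.$$
Here we take $\theta_j=-\infty$ if the estimate at the left endpoint is nonnegative. Otherwise we take $\theta_j=+\infty$ if the estimate at the right endpoint is negative. The threshold is computed once and stored.

**The procedure.** $\mathrm{Plan}_j(y)$ finds, by binary search, the least $n\in\{0,\dots,T\}$ with $y+nd_j\ge\theta_j$. Comparisons are made to accuracy $\eta$, and $n=T$ if there is no such integer. It shows $j$ for $n$ rounds and then follows $\mathrm{Plan}_{j+1}(y+nd_j)$.

By (4), each increment of $h$ before $n$ is at least $-4H\varepsilon_{j+1}U_j(y)$. Each increment between $n$ and $T$ is at most $4H\varepsilon_{j+1}U_j(y)$. Together with (3), this gives
$$h(n)\ge(1-5TH\varepsilon_{j+1})U_j(y).$$
The continuation loses a further $\varepsilon_{j+1}$ in the logarithm. Rounding its argument loses $O(\eta)$, since every $\ln U_\pi$ is $1$-Lipschitz. As long as $5TH\varepsilon_{j+1}\le1/2$, we may therefore take $\varepsilon_j=CTH\varepsilon_{j+1}$ for an absolute constant $C$.

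**Accuracy and running time.** We obtain $\varepsilon_1\le(CTH)^K\eta$. With $\eta=2^{-b}$ we have $T=O(H(b+\log H))$. Hence some $b=\mathrm{poly}(|I|,\log(1/\varepsilon))$ makes $\varepsilon_1$ an arbitrarily small multiple of $\varepsilon/H$. Since $1+V\le H$, the loss in value is at most $H\varepsilon_1$.

Each call to $\mathrm{Plan}_j$ makes one recursive call. All bisections have polynomial length and all numbers have polynomially many bits, so the running time is polynomial. ∎

## B Omitted Proofs for Section 4

### B.1 Proof of Theorem 4.6

Truncating sessions after $\lceil H\ln(H/\varepsilon)\rceil$ rounds changes every value by at most $\varepsilon$. A depth-first recursion over the remaining histories gives the space bound.

For hardness, consider a 3CNF formula with $c$ clauses and variables $z_1,\dots,z_n$, where $n\ge3$. The variables are set in order. Each is either *chosen* by a player who sees the earlier values, or *random* and set by a fair coin. We must decide whether some strategy satisfies the formula with probability $1$, or every strategy does so with probability at most $1/2$.

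This problem is PSPACE-hard. Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [Sha92]. The verifier's decision can be written as a 3CNF formula whose auxiliary variables are chosen last. Without random variables, the problem is 3SAT.

Take $\beta=1/2$ in the general case and $\beta=1$ for 3SAT. Put
$$L=n+1,\qquad p=1-\frac1L,\qquad\eta=\frac1{2^{15}cL^6},\qquad w=\frac{\eta}{128cL^3}.$$

**The instance.** Call it a *skip* when the user stays without clicking. Categories are divided into classes $1,\dots,L$.

- If $z_i$ is chosen, class $i$ has two categories, which set $z_i$ to $0$ and to $1$.
- If $z_i$ is random, class $i$ has one category, which sets $z_i$ to $1$ on a click and to $0$ on a skip.
- Class $L$ has one category.

There are two *clock types* $m=1,2$, each of weight $1$. On class $i$, type $m$ clicks with probability $\beta\sigma_m(i)$ and skips with probability $(1-\beta)\sigma_m(i)$, where
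$$\sigma_m(i)=p^m(1+\eta u_m(i)),\qquad u_1(i)=-(1-p)p^{2i},\qquad u_2(i)=2(1-p^2)p^i.$$
Note that $|u_m(i)|\le1$ and $\sigma_m(i)\le p$.

There is also a *clause type* of weight $w$ for each clause and each assignment $v$ to its variables. It clicks with probability $\beta p$ and skips with probability $(1-\beta)p$, with two exceptions. An outcome that sets a variable contrary to $v$ is replaced by departure. On class $L$, the type always departs if $v$ falsifies its clause.

Dividing the weights by their sum $Z\le3$ gives the prior. These outcome probabilities determine $P$ and $\Lambda$, and $H\le L\le K$. If $\beta=1$, departures are immediate.

**Linearizing the value.** Run a policy on independent $\mathrm{Bernoulli}(\beta)$ outcomes $o_1,o_2,\dots$, where $1$ is a click and $0$ is a skip. Let $i_t$ be the class shown in round $t$. Let $X_t\le8c$ count the clause types that have met neither exception by the end of round $t$. Since $o_t$ is independent of $i_1,\dots,i_t$,
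$$ZV(\pi)=\mathbb E\Big[\beta\sum_{m=1}^2\sum_{t\ge1}\prod_{s\le t}\sigma_m(i_s)+w\sum_{t\ge1}p^to_tX_t\Big].$$

Expand the clock products in $\eta$. The coefficient of $\eta$ in their sum is
$$\sum_{s\ge1}\left(\frac{p^su_1(i_s)}{1-p}+\frac{p^{2s}u_2(i_s)}{1-p^2}\right)=\sum_{s\ge1}p^s\left(p^{2s}-(p^s-p^{i_s})^2\right).$$
The higher-order terms have total absolute value at most
$$2\sum_{t\ge2}p^t\binom t2\eta^2(1+\eta)^{t-2}\le\frac{2\eta^2}{(1-p(1+\eta))^3}\le16L^3\eta^2=\frac w{16}.$$
So, for an efficiently computable constant $C_0$, the value $ZV(\pi)$ is within $w/16$ of
$$W(\pi)=C_0+\mathbb E\Big[-\beta\eta\sum_{t\ge1}p^t(p^t-p^{i_t})^2+w\sum_{t\ge1}p^to_tX_t\Big].$$

**The clock enforces the order.** Call a policy *punctual* if $i_t=\min\{t,L\}$ always. This choice minimizes $(p^t-p^{i_t})^2$, and any other class increases it by at least
$$(p^{L-1}-p^L)^2\ge\frac1{8L^2}.$$
Given any policy, let $\tau$ be the first round in which it deviates, and make it punctual from that round on. On each outcome sequence with $\tau<\infty$, the clock term gains at least $\beta\eta p^\tau/(8L^2)$. The clause term loses at most $8cwLp^\tau=\eta p^\tau/(16L^2)$. Since $\beta\ge1/2$, a punctual policy maximizes $W$.

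**Reading off the formula.** Each punctual policy determines a strategy for setting the variables, and every strategy arises in this way. For $t\le n$, the count $X_t$ does not depend on the values set, because every assignment to every clause has its own type. For $t\ge L$, $X_t$ is the number of satisfied clauses. Hence, for an efficiently computable $C_1$,
$$W(\pi)=C_1-\beta wLp^L\cdot\mathbb E[\text{number of unsatisfied clauses}].$$

Since $L\ge4$, we have $Lp^L\ge1$. Thus $\max W=C_1$ for yes-instances and $\max W\le C_1-w/4$ for no-instances. The two ranges of $V^*$ are therefore separated by at least $w/(8Z)\ge w/24$, which is inverse polynomial. ∎
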